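# SURPLUS PERTURBATIONS SET THE EXACT RATE OF IDENTIFYING LATENT CELLULAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent causal models of single-cell perturbations separate an invariant background from $d$ responsive programs. Their identifiability guarantees concern exact maximizers of a likelihood-plus-alignment objective, which training never reaches. We determine what is recovered by every fit within $\varepsilon$ of the maximum. The answer depends on the surplus $s=K-d$, where $K$ is the number of perturbations. For generic mechanisms, and under a counting condition on the graph, the worst-case squared error on a bounded latent region has exact order $1$ if $s\le0$, and $\varepsilon^{s/(s+2)}$ if $s\ge1$. It improves to $\varepsilon$ precisely when the likelihood ratios separate all responsive states that share a background. The constants are uniform over all diffeomorphic mixing functions and encoders. For $s\ge1$, the perturbation mechanisms are recovered at rate $\sqrt\varepsilon$ up to rotation, and the background factors that influence them are recovered linearly. We also show that the existing component-wise guarantee needs a restriction on the fitted graph, and we prove it, with the same sharp rates, under such a restriction.

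## 1 INTRODUCTION

A perturbation screen changes some cellular programs and leaves many others untouched. The cDAG-VAE paper (Anonymous, 2025) models this with an invariant block $\mathbf z_\iota$, a responsive block $\mathbf z_\nu$, and an unknown nonlinear map to expression profiles. Its Theorem 3.1 states that global maximizers of a joint objective recover $\mathbf z_\iota$ as a block and $\mathbf z_\nu$ coordinate by coordinate.

**Related works.** That theorem combines content identification from paired views (von Kügelgen et al., 2021) with weight-variant causal models (Liu et al., 2026). The closest later result, by Jiang et al. (2026), uses $2d$ perturbations and a rank condition, and still assumes exact likelihood matching and exact alignment. Exactness matters: in another identifiable family, Nielsen et al. (2025) show that nearly equal distributions can have dissimilar representations. App. A discusses approximate guarantees in other models and credits the techniques we use.

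**Motivations.** A guarantee for a trained model must turn a small loss into a small recovery error. It should also say how much an additional perturbation improves this conversion. Exact identifiability answers neither question.

**Contributions.** *A Quantitative Target (§ 2).* We measure the error of near-maximizers, with no Lipschitz bound on the mixing function or the encoder. *Sharp Rates (§ 3).* Thm. 3.1 gives matching upper and lower bounds. The threshold for stability is $K=d+1$, with rate $\varepsilon^{1/3}$ when a responsive program has a background parent. To our knowledge, no exact trade-off between the number of environments and the recovery exponent was previously known under unrestricted nonlinear mixing. *A Corrected Component-wise Guarantee (§ 3).* Thm. 3.2 identifies the individual programs under a sparsity budget and determines the ambiguity that remains.

## 2 PROBLEM SETUP: NEAR-OPTIMAL FITS OF A LATENT CAUSAL MODEL

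### 2.1 GENERATIVE MODELING WITH AN INVARIANT BLOCK

We use the model of Anonymous (2025). Let $\mathbf z_\iota\in\mathbb R^p$ and $\mathbf z_\nu\in\mathbb R^d$, with $p,d\ge1$ and $n=p+d$. The control has index $k=0$, and the perturbations have indices $1,\dots,K$. The block $\mathbf z_\iota$ has the same nondegenerate Gaussian law for all $k$, and

$$\mathbf z_\nu=\Gamma_k\mathbf z_\iota+\Lambda_k\mathbf z_\nu+\mathbf n,\qquad \mathbf n\sim\mathcal N\big(\mu_k,\operatorname{diag}(\tau_k)^{-1}\big),\qquad \mathbf x=g(\mathbf z_\iota,\mathbf z_\nu).\tag{1}$$

The noise is independent of $\mathbf z_\iota$, and the weights are supported on a fixed DAG. *Generic* means Lebesgue-almost every $\theta=(\Gamma_k,\Lambda_k,\mu_k,\tau_k)_{k=1}^K$ with that support.

Call an invariant node *active* if it has a responsive child, and let $m$ be the number of active nodes. We use the following coordinates.

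- $y$ is $\mathbf z_\nu$ with each coordinate standardized under the control.
- $c$ is a whitening of $\mathbf z_\iota$ whose first $m$ coordinates, denoted $a$, are an invertible affine function of the active nodes.
- $z=(c,y)$ and $v=(a,y)$.

The log-likelihood ratio of perturbation $k$ to the control is a quadratic polynomial $F_k(a,y)$. Write $F=(F_1,\dots,F_K)$.

### 2.2 THEORETICAL TARGET: STABLE IDENTIFIABILITY

A *fit* consists of a diffeomorphism $f=(f_\iota,f_\nu):\mathcal X\to\mathbb R^p\times\mathbb R^d$ and a model of the form (1), on any DAG, with decoder $f^{-1}$ and control law $\mathcal N(0,I_n)$. The encoder must be tied to the decoder, since otherwise the objective does not involve $f_\nu$. The scale must be fixed, since otherwise shrinking $f_\iota$ makes the alignment loss arbitrarily small.

**Definition 2.1** (Recovery error). With the expectation taken under the control,

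$$\operatorname{err}_R(f)=\min_{Q\in O(d)}\mathbb E\big[\,|Qf_\nu(\mathbf x)-y|^2;\ |v|\le R\,\big].$$

**Definition 2.2** (Collision). A *collision* is a real triple $(a,y,y')$ with $y\ne y'$ and $F(a,y)=F(a,y')$.

## 3 THEORY: SHARP STABILITY OF THE LATENT CAUSAL MODEL

### 3.1 STRUCTURAL ASSUMPTIONS

**Assumption 3.1** (Anchor and mixing). *We have $\Gamma_0=0$ and $\Lambda_0=0$, and $g:\mathbb R^n\to\mathcal X$ is a $C^1$ diffeomorphism.*

A *component* is a connected component of the graph induced on the responsive nodes. A responsive node is *isolated* if it forms a component alone. Let $i_0$ be the number of isolated nodes.

**Assumption 3.2** (Background load). *In each component with at least two nodes, every invariant parent can be assigned to one of its children in that component so that no child receives more than $K-2$ parents. Each isolated node has at most $K-1-i_0$ invariant parents.*

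For example, a connected responsive graph with $d\ge2$ may depend densely on up to $(K-2)d$ background factors. The number of inactive factors is unrestricted.

### 3.2 PAIRING PROTOCOL AND OBJECTIVE GAP

**Assumption 3.3** (Positive pairs). *A pair $(\mathbf x^{(0)},\mathbf x)$ consists of a control cell and a cell under an independently drawn perturbation. The two cells share $\mathbf z_\iota$ and have independent noises.*

This is the protocol used in the proof of Anonymous (2025). Fix environment frequencies $\pi_0,\dots,\pi_K>0$ and a weight $\alpha>0$. A fit falls short of the maximum of their objective (their Eq. (4)) by

$$\operatorname{gap}=\sum_{k=0}^K\pi_k\,D_{\rm KL}\big(p(\mathbf x\mid k)\,\|\,\hat p(\mathbf x\mid k)\big)+\alpha\,\mathbb E\big|f_\iota(\mathbf x^{(0)})-f_\iota(\mathbf x)\big|^2 .$$

Let $\Omega_R(\varepsilon)$ be the supremum of $\operatorname{err}_R$ over all fits with gap at most $\varepsilon$.

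### 3.3 IDENTIFIABILITY RESULTS

**Theorem 3.1** (Exact rate of identification). *Suppose Asms. 3.1 and 3.3 hold, and put $s=K-d$. If $s\ge1$, suppose Asm. 3.2 holds too. For generic $\theta$ and every sufficiently large fixed $R$, as $\varepsilon\downarrow0$,*

$$\Omega_R(\varepsilon)\asymp\begin{cases}1,&s\le0,\\ \varepsilon^{s/(s+2)},&s\ge1\text{ and a collision exists},\\ \varepsilon,&s\ge1\text{ and no collision exists}.\end{cases}$$

*A collision exists if $s\le m$, and none exists if $s\ge m+d$. The constants do not depend on $g$.*

*If $s\ge1$, every fit with gap at most $\varepsilon$ admits $Q\in O(d)$ and $U\in\mathbb R^{m\times p}$ with $UU^\top=I$, both independent of $R$, such that $Q$ attains the upper bound above and:*

1. *(Mechanisms). The fitted log-likelihood ratios $\hat F(c',y')$ equal $F(Uc',Qy')$ up to $O(\sqrt\varepsilon)$ in every coefficient.*
2. *(Active background). $\mathbb E[\,|Uf_\iota(\mathbf x)-a|^2;\ |v|\le R\,]\lesssim\varepsilon\log^2(1/\varepsilon)$.*

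*Moreover, for $s\ge1$, the unrestricted error $\mathbb E|Qf_\nu(\mathbf x)-y|^2$ tends to zero uniformly over these fits. At gap zero, $f_\nu(\mathbf x)=Q^\top y$, and $f_\iota(\mathbf x)$ is a diffeomorphic function of $\mathbf z_\iota$.*

*Proof.* See Apps. B.2 to B.5. $\square$

*Remark 1.* For $1\le s\le m$, the rates are $\varepsilon^{1/3},\varepsilon^{1/2},\varepsilon^{3/5},\dots$. The reason is that colliding states have codimension $s$. Exchanging their $\delta$-neighborhoods misplaces mass $\delta^s$ at a likelihood cost of $\delta^{s+2}$. The upper bound shows that no fit does worse, even if it also changes the mechanisms and violates alignment.

*Remark 2.* For $d\ge2$, the rotation $Q$ cannot be removed without restricting the fits. For every $Q\in O(d)$, the vector $(c,Q^\top y)$ is standard normal under the control. Under each perturbation, a Cholesky factorization of its conditional precision puts it in the form (1) with triangular weights. This gives a fit of gap zero. On a complete DAG with $K\ge n$, both models generically also satisfy the richness assumption of Anonymous (2025). Hence part 2 of their Theorem 3.1 fails as printed. Their Eq. (16) infers that a matrix is monomial because it maps one positive diagonal form to another, but rotations also do this.

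To remove the rotation, define the *interaction graph* of a model by joining $i\ne j$ when some precision matrix of $\mathbf z_\nu$ given $\mathbf z_\iota$ has a nonzero $(i,j)$ entry. Generically, the true interaction graph is the moral graph $\mathcal M$ of the responsive DAG. Two nodes are *twins* if their closed neighborhoods $N[\cdot]$ in $\mathcal M$ coincide. Let $\mathcal T$ be the group of orthogonal matrices that are block diagonal along twin classes.

**Theorem 3.2** (Component-wise recovery). *Assume the setting of Thm. 3.1 with $s\ge1$. Let $\Delta$ be at least the maximum degree of $\mathcal M$, and let $K\ge2\min(\Delta+1,d-1)$. Admit only fits whose interaction graph has degree at most $\Delta$ and no more edges than $\mathcal M$.*

*For generic $\theta$ and small $\varepsilon$, the fitted interaction graph is isomorphic to $\mathcal M$. All bounds of Thm. 3.1, upper and lower, hold with $Q$ restricted to an element of $\mathcal T$ times a permutation matrix. Every element of $\mathcal T$ occurs at gap zero. In particular, $\mathbf z_\nu$ is identified up to permutation and coordinate-wise affine maps if and only if no two distinct nodes are twins.*

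*Proof.* See App. B.6. $\square$

*Remark 3.* If $\Delta\le(d-1)/2$, the count in Thm. 3.2 is met at the optimal value $K=d+1$. Taking $\Delta=d-1$ imposes no degree constraint.

## 4 CONCLUSION

Near-maximizers of the likelihood-plus-alignment objective recover the responsive programs at an exact rate set by the number of surplus perturbations. The result is generic. Genericity replaces the richness assumption of Anonymous (2025), and exactly sparse designs, such as single-target perturbations, are not covered. The bounds are at the population level, and their constants are not explicit.

# A RELATED WORK

**Approximate identifiability.** Buchholz & Schölkopf (2025) treat mixing functions close to local isometries, and Lee et al. (2026) give finite-sample bounds for linear decoders. Y. Jiang (2026) assumes positive curvature of the loss at its optimum. Klindt et al. (2026) allow arbitrary encoders and use Gaussian views that are correlated in every latent coordinate. Here the responsive coordinates of a pair are independent, so they must be recovered from the likelihood.

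**Techniques.** Comparing quadratic log-likelihood ratios follows Liu et al. (2026) and Buchholz et al. (2023). The identity (2) below and dimension counts for quadratic measurements are standard in phase retrieval (Gao et al., 2016). In particular, Huang et al. (2019) show that $d+1$ generic known quadratic forms determine almost every real signal up to sign. Our measurement map is unknown and has to be identified as well. Measure-preserving counterexamples go back to Hyvärinen & Pajunen (1999). The balancing argument in Step 4 parallels the margin argument of Mammen & Tsybakov (1999).

# B PROOFS AND TECHNICAL DETAILS

## B.1 NOTATION

Constants may depend on the true latent parameters, $\pi$, $\alpha$, $R$ and any named bound. They never depend on $g$, the fit or $\varepsilon$. For polynomial maps, $\|\cdot\|$ and $O(\cdot)$ refer to the Euclidean norm of the coefficients, and *quadratic* means degree at most two. We write $\gamma$ for standard Gaussian measure, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $W_R=\{|v|\le R\}$. Unmarked probabilities and expectations are under the control.

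Standardizing $\mathbf z_\nu$ is an affine bijection on parameters that preserves supports, so we assume $\mathbf z_\nu=y$. Then

$$F_k(a,y)=-\tfrac12y^\top A_ky+\beta_k(a)^\top y-\psi_k(a),$$

where $\psi_k$ is quadratic,

$$A_k=(I-\Lambda_k)^\top\operatorname{diag}(\tau_k)(I-\Lambda_k)-I,\qquad \beta_k=(I-\Lambda_k)^\top\operatorname{diag}(\tau_k)(\mu_k+\Gamma_k\mathbf z_\iota).$$

Each $A_k$ is block diagonal along components. Let $\beta(a)=b+B(a)$, with $B$ linear, and $E(w)$ be the $K\times d$ matrices with rows $\beta_k(a)^\top$ and $(A_kw)^\top$. Then $E(w)e=E(e)w$, and $F_a=F(a,\cdot)$ has Jacobian $\nabla F_a(w)=\beta(a)-E(w)$. Put $\Phi(a,w,e)=\nabla F_a(w)e$. Since $F_a$ is quadratic,

$$F_a(w+e)-F_a(w-e)=2\Phi(a,w,e).\tag{2}$$

A subscript $C$ selects the columns in a component $C$. If $|C|\ge2$, let $V_C=\{E(w)_C:w\in\mathbb R^d\}$. If $|C|=1$, let $V_C$ be the span of the vectors $(A_{k,ii})_k$ over all isolated $i$. In both cases $E(w)_C\in V_C$.

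We use one elementary fact.

**(P)** If a quadratic polynomial is at most $\delta$ in absolute value on a set of $\gamma$-measure at least $\kappa>0$, its norm is $O_\kappa(\delta)$.

Otherwise a limit of normalized counterexamples would vanish on the limit superior of the sets, which has positive measure.

## B.2 GENERIC PROPERTIES

In Apps. B.2 to B.4, $s\ge1$ and Asm. 3.2 holds.

**Lemma B.1.** *Generic $\theta$ satisfies the following.*

- **(G1)** *The forms $y^\top A_ky$ have no common zero in $\mathbb C^d\setminus\{0\}$.*
- **(G2)** *Remove from $\mathcal Y=\{(e,w)\in\mathbb C^{2d}:E(e)w=0\}$ the subspaces $\mathbb C^D\times\mathbb C^{D^c}$, where $D$ is a union of components. The remainder has dimension at most $d-1$.*
- **(G3)** *The map $(a,w)\mapsto B(a)+E(w)$ is injective, and $b_C\notin B(\mathbb R^m)_C+V_C$ for every component $C$.*
- **(G4)** *Zero is a regular value of $\Psi(a,y,r,e)=\Phi(a,y+re,e)$, where $r\in\mathbb R$ and $|e|=1$. It is also a regular value of $(\Psi,\Phi(a,y,e'))$, where $|e'|=1$ and $e'\ne\pm e$.*
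- **(G5)** *The means $\mathbb E_k[y]$ under the $K$ perturbations span $\mathbb R^d$.*
- **(G6)** *If $s\le m$, a collision exists. If $s\ge m$, the degree-two part of $F$ has no zero in $\mathbb R^{m+d}\setminus\{0\}$.*

*Proof.* Suppose each point of a $q$-dimensional constructible set imposes a nontrivial polynomial equation on the parameters of each perturbation. The incidence set then has dimension at most $q+\dim\theta-K$. So for generic $\theta$, the points satisfying all $K$ equations have dimension at most $q-K$, and there are none if $q<K$.

We have $A_k+I=\sum_j\tau_{kj}r_jr_j^\top$, where $r_j^\top$ is row $j$ of $I-\Lambda_k$. Varying $\tau_{kj}$ and $r_j$ gives:

$$\text{the possible }A_k\text{ span all symmetric matrices supported on }\mathcal M\text{ and the diagonal.}\tag{3}$$

The count on projective space now gives (G1).

By (3), the equation $e^\top A_kw=0$ is trivial exactly when the supports of $e$ and $w$ are disjoint and nonadjacent in $\mathcal M$. Such pairs form coordinate subspaces, all of dimension at most $d-1$ except those removed in (G2). The other pairs contribute dimension at most $2d-K\le d-1$. This proves (G2).

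For (G3), write $\beta=\beta^0+B^0(\mathbf z_\iota)$ with $B^0$ linear. It suffices that, for each $C$, the following vectors are linearly independent:

- $\beta^0_C$;
- the coefficient in $B^0_C$ of each invariant parent of $C$;
- the natural generators of $V_C$, of which there are $|C|$, or $i_0$ if $|C|=1$.

They are polynomial in $\theta$, so one example suffices. Take $\Lambda_k=0$. Their nonzero entries are $\tau_{kj}\mu_{kj}$, $\tau_{kj}\Gamma_{k,ji}$ and $\tau_{kj}-1$, which vary independently. It is thus enough to match the vectors to distinct positions $(k,j)$ where they are nonzero. If $|C|\ge2$, each node $j$ offers $K$ positions: one for its generator, one for $\beta_C^0$, and $K-2$ for its assigned parents. An isolated node with $q$ invariant parents needs $1+q+i_0\le K$ positions. Asm. 3.2 provides both matchings.

With the other parameters fixed, $b$ is an affine bijection of $(\mu_k)_k$. Both maps in (G4) have surjective derivative in $b$, so parametric transversality and Fubini's theorem give (G4). The means are also an affine bijection of $(\mu_k)_k$, which gives (G5).

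For (G6), take $e=(1,\dots,1)$. At $\Lambda_k=0$, the rows of the linear part of $(a,w)\mapsto\Phi(a,w,e)$ range independently over an open subset of $\mathbb R^{m+d}$. If $K\le m+d$, this affine map is therefore generically onto, and (2) gives a collision. For fixed $v\ne0$, the degree-two part of $F_k$ at $v$ is a nonzero polynomial in the parameters: vary $\tau_k$ if $y\ne0$, and vary $\Gamma_k$ otherwise. The projective count excludes common zeros when $K\ge m+d$. $\square$

## B.3 RIGIDITY OF THE LIKELIHOOD RATIOS

Fix $\theta$ as in Lemma B.1.

**Lemma B.2.** *For every $a$, the set $X=F_a(\mathbb C^d)$ is an irreducible variety of dimension $d$, and $F_a$ is an isomorphism over a dense Zariski-open subset $X^\circ$. Moreover:*

1. *If a real polynomial map $G:\mathbb C^q\to X$ meets $X^\circ$, then $G=F_a\circ\eta$ for a real polynomial map $\eta$, and $\deg G=2\deg\eta$.*
2. *If a real quadratic map $P$ satisfies $P(y)\in\operatorname{range}\nabla F_a(y)$ on a set of positive measure, then $P=\nabla F_a\,\xi$ for a real affine map $\xi$.*
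3. *If $L$ is bounded and $L^\top A_kL=A_k+O(\delta)$ for all $k$, then $L=\sigma+O(\delta)$, where $\sigma$ is a diagonal sign matrix that is constant on components.*

*Proof.* We first show that

$$\dim\{(e,w)\in\mathbb C^{2d}:\ e\ne0,\ \beta(a)e=E(e)w\}\le d-1.\tag{4}$$

Fix a nonempty union $D$ of components. Let $\mathcal U$ consist of the $e\in\mathbb C^D$ that are nonzero on each component of $D$. For $e\in\mathcal U$, the set of solutions $w$ is empty or a translate of $\ker E(e)\supseteq\mathbb C^{D^c}$.

Let $\mathcal U'\subseteq\mathcal U$ be the set where this inclusion is strict. Pairs with $e\in\mathcal U'$ and $w\in\ker E(e)\setminus\mathbb C^{D^c}$ lie in none of the subspaces removed in (G2). Stratifying by the dimension of the kernel, we find that $\mathcal U'$ contributes at most $d-1$ to (4), and that $\dim\mathcal U'\le|D|-2$.

Over $\mathcal U\setminus\mathcal U'$, nonempty solution sets have dimension $d-|D|$. So it remains to show that the system is unsolvable for generic $e\in\mathbb C^D$.

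Suppose it is solvable. Put $w'_j=e_jw_j$ for isolated $j\in D$, and $w_j'=w_j$ for the other $j\in D$. The system becomes $\beta(a)e=E'(e)w'$, where $E'$ does not depend on the isolated coordinates of $e$. The matrix $E'$ has full column rank on $\mathcal U\setminus\mathcal U'$. Its rank can therefore drop on an irreducible hypersurface only if that hypersurface is $\{e_j=0\}$ with $j$ isolated. This is impossible because $E'$ does not depend on $e_j$.

The unique rational solution $w'(e)$ is thus regular outside codimension two, so it is polynomial. By homogeneity, its non-isolated coordinates are constant. If $D$ has no isolated node, this gives $\beta(a)_C\in V_C$ for each $C\subseteq D$. If $j\in D$ is isolated, evaluating at the $j$-th unit vector gives $\beta(a)_{\{j\}}\in V_{\{j\}}$. Both contradict (G3), which proves (4).

By (G1) and the Nullstellensatz, all monomials of large degree lie in the ideal of the leading forms of $F_a$. Induction on degree shows that $\mathbb C[y]$ is a finite module over $\mathbb C[F_a]$. So $F_a$ is finite, and $X$ is closed and irreducible of dimension $d$. By (2) and (4), $F_a$ is generically injective, hence birational onto $X$. By (4) and scaling in $e$, the Jacobian $\nabla F_a$ is injective outside codimension two.

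*(1).* The rational map $\eta=F_a^{-1}\circ G$ has coordinates that are integral over a polynomial ring, so it is polynomial. It is real by uniqueness of preimages. By (G1), the leading terms of $F_a\circ\eta$ do not all cancel.

*(2).* The $(d+1)$-minors of $[\nabla F_a,P]$ vanish identically. The solution $\xi$ is regular outside codimension two, hence polynomial. If $\deg\xi\ge2$, its leading part satisfies $E(y)\xi_{\rm top}(y)=0$. But $E(y)$ is generically injective, because by (G1) it is the Jacobian of a finite map. So $\deg\xi\le1$.

*(3).* If $\delta=0$, the $d$-dimensional subspace $\{(Ly-y,Ly+y)\}$ lies in $\mathcal Y$. By (G2) it equals some $\mathbb C^D\times\mathbb C^{D^c}$, so $L$ is a sign matrix $\sigma$. If $Y$ solves the linearized equations at $\sigma$, then $\{(\sigma y,Yy)\}\subseteq\mathcal Y$, and (G2) forces $Y=0$. Compactness and injectivity of the derivative give the claim. $\square$

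**Lemma B.3** (An approximate image determines the map). *Let $|a|\le M$, and let $G:\mathbb R^d\to\mathbb R^K$ be quadratic with $\|G\|\le M$. Suppose that, for every $y$ in a subset of $\mathbb B$ of at least half its volume, some $|w|\le M$ satisfies $|G(w)-F_a(y)|\le\delta$. Then $\|G\circ\eta-F_a\|\lesssim\delta$ for an affine map $\eta$ with $\|\eta\|\lesssim1$.*

*Proof.* Suppose the constant $j$ fails for data $a_j,G_j,\delta_j$ and a subset $S_j$. Taking $\eta=0$ shows that $\delta_j\to0$. Pass to a subsequence with $a_j\to a$ and $G_j\to G$.

The set $\limsup S_j$ has positive measure, and $F_a$ maps it into $G(\mathbb R^d)$. The Zariski closure of $G(\mathbb C^d)$ is irreducible of dimension at most $d$, so it equals $X$. By Lemma B.2(1), $G=F_a\circ\zeta$ for an invertible affine map $\zeta$. After composing with $\zeta^{-1}$, we may assume $G_j\to F_a$.

Let $\eta_j$ minimize $\|G_j\circ\eta-F_{a_j}\|$ over affine $\eta$ with $\|\eta-\mathrm{id}\|\le1$. Write $P_j=G_j\circ\eta_j-F_{a_j}$ and $t_j=\|P_j\|$. Then $t_j\to0$, and $t_j>j\delta_j$ for large $j$. Generic injectivity of $F_a$ gives $\eta_j\to\mathrm{id}$, so the minimum is eventually interior. Along a subsequence, $P_j/t_j\to P$ with $\|P\|=1$. The first-order condition shows that $P$ is orthogonal to $\nabla F_a\,\xi$ for every affine $\xi$.

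Take $y\in\limsup S_j$, along this subsequence, with $F_a(y)\in X^\circ$ and $\nabla F_a(y)$ injective. For infinitely many $j$ there are bounded $w_j$ with

$$F_{a_j}(w_j)-F_{a_j}(y)+P_j(w_j)=o(t_j).$$

Hence $w_j\to y$. By (2), the first difference equals $\nabla F_{a_j}\big(\tfrac{w_j+y}2\big)(w_j-y)$. Dividing by $t_j$ and passing to the limit gives $P(y)\in\operatorname{range}\nabla F_a(y)$. These $y$ have positive measure, so Lemma B.2(2) and orthogonality force $P=0$, a contradiction. $\square$

**Lemma B.4** (Different backgrounds have different images). *For $|a|\le R$ and all $a'\in\mathbb R^m$,*

$$\min(1,|a-a'|^2)\lesssim\int_{\mathbb B}\min\big(1,\operatorname{dist}(F_a(y),F_{a'}(\mathbb R^d))^2\big)\,dy .$$

*Proof.* By Markov's inequality, it suffices to show $|a-a'|\lesssim\delta$ when $\delta$ is small and the distance is at most $\delta$ on half of $\mathbb B$.

*(a) The point $a'$ is bounded.* Suppose instead that $a_j\to a$, $\delta_j\to0$ and $|a_j'|\to\infty$. Put $G_j=F_{a_j'}$.

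Any $d+1$ coordinates of $G_j$ satisfy a nonzero polynomial relation of degree bounded in terms of $d$. Indeed, for large $q$, polynomials of degree at most $q$ in $d+1$ variables form a larger space than those of degree at most $2q$ in $d$ variables. Normalize these relations and pass to a subsequence along which they converge. The limits define a variety $X'$ of dimension at most $d$ that contains all subsequential limits of points of $G_j(\mathbb R^d)$.

For a positive-measure set of $y$, the point $F_a(y)$ is such a limit. So $X$ is an irreducible component of $X'$. Choose one such $y$ with $F_a(y)$ in $X^\circ$ and on no other component. Along a subsequence, let $G_j(w_j)\to F_a(y)$.

By (G3), $\|\nabla G_j(w_j)\|\to\infty$. So, along a further subsequence, there are $e_j\to0$ with $\nabla G_j(w_j)e_j\to u$ and $|u|=1$. Then $G_j(w_j+te_j)\to F_a(y)+tu$ for every real $t$. This line lies in $X'$, hence in $X$. It is a polynomial map of degree one that meets $X^\circ$, which contradicts Lemma B.2(1).

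*(b) The bound.* By (a) and (G1), the approximating points have bounded preimages. Lemma B.3 gives bounded $L,t$ with $F_{a'}(Ly+t)=F_a(y)+O(\delta)$. By Lemma B.2(3), $L=\sigma+O(\delta)$. The linear terms give

$$(\beta(a')-E(t))\sigma=\beta(a)+O(\delta).$$

If $\sigma=-1$ on a component $C$, then $2b_C+B(a+a')_C-E(t)_C=O(\delta)$. For small $\delta$ this contradicts (G3). So $\sigma=I$ and $B(a'-a)-E(t)=O(\delta)$, and (G3) concludes the proof. $\square$

## B.4 PROOF OF THM. 3.1: UPPER BOUNDS

Fix a fit with gap at most $\varepsilon$, where $\varepsilon$ is small. Write $\hat z=(\hat c,\hat y)=f(\mathbf x)=h(z)$, so that $h$ is a diffeomorphism of $\mathbb R^n$. Put $\operatorname{hub}(t)=\min(|t|^2,|t|)$.

**Step 1 (What the gap controls).** By Pinsker's inequality, the law of $\hat z$ is within $O(\sqrt\varepsilon)$ of $\gamma$ in total variation. The variational formula for relative entropy gives, for every $\chi\ge0$,

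$$\mathbb E\chi(\hat z)\le C\varepsilon+\log\int e^\chi\,d\gamma .\tag{5}$$

In particular, $\mathbb E|\hat z|^2\lesssim1$. Let $\varphi(c)=\mathbb E[\hat c\mid c]$. The members of a pair are independent given $c$, so the alignment loss dominates the mean conditional variance:

$$\mathbb E|\hat c-\varphi(c)|^2\lesssim\varepsilon.\tag{6}$$

Let $p_k$ be the true density of $z$, let $q_k$ be the fitted density pulled back by $h$, and put $u_k=\log(q_k/p_k)$. The $k$-th divergence equals $\mathbb E_k[e^{u_k}-1-u_k]\ge\frac13\mathbb E_k\operatorname{hub}(u_k)$. Jacobians cancel in ratios, so $\hat F_k(\hat z)-F_k(v)=u_k-u_0$. Since $p_k\gtrsim p_0$ on $W_R$,

$$\mathbb E[\operatorname{hub}(\hat F(\hat z)-F(v));W_R]\lesssim\varepsilon.\tag{7}$$

Thus $\hat F$ is bounded on a set of $\gamma$-measure at least $1/4$, and (P) gives $\|\hat F\|\lesssim1$.

**Step 2 (The fitted ratios are an affine copy of the true ones).** For a large constant $M$, the event

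$$|z|,|\hat z|\le M,\qquad|\hat c-\varphi(c)|\le M\sqrt\varepsilon,\qquad|\hat F(\hat z)-F(v)|\le M\sqrt\varepsilon$$

has probability as close to one as we wish. By Fubini's theorem, there is a set $\mathcal C$ of backgrounds, of probability at least $1/2$, for each of which the event holds on half of $\mathbb B$. For $c\in\mathcal C$, Lemma B.3 gives bounded $L_c,t_c$ with

$$\hat F(\varphi(c),L_cy+t_c)=F_a(y)+O(\sqrt\varepsilon)$$

as polynomials in $y$.

The quadratic terms give $L_c^\top\hat A_kL_c=A_k+O(\sqrt\varepsilon)$, where $\hat A_k$ does not depend on $c$. The $A_k$ have no common kernel, so $L_c^{-1}$ is bounded. Fix $c_0\in\mathcal C$ and apply Lemma B.2(3) to $L_{c_0}^{-1}L_c$. Keep only a most frequent sign pattern. Then $\mathcal C$ still has probability at least $2^{-d-1}$, and we may replace every $L_c$ by one matrix $L$.

Let $\beta'(c')$ be the linear coefficient of $y\mapsto\hat F(c',Ly)$. It is a bounded affine function of $c'$. Comparing linear terms gives

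$$B(a)+E(L^{-1}t_c)=\beta'(\varphi(c))-b+O(\sqrt\varepsilon).$$

Apply a left inverse of the map in (G3). This gives bounded affine maps $J,H$ with $a=J(\varphi(c))+O(\sqrt\varepsilon)$ and $L^{-1}t_c=H(\varphi(c))+O(\sqrt\varepsilon)$ on $\mathcal C$.

Consider the quadratic map $\hat F(c',L(y+H(c')))-F(J(c'),y)$. Its coefficients in $y$ are $O(\sqrt\varepsilon)$ at $c'=\varphi(c)$ for $c\in\mathcal C$. By (6), the same holds at $c'=\hat c$ with probability bounded below, and therefore on a set whose $\gamma$-measure is bounded below. By (P),

$$\hat F=F\circ T+O(\sqrt\varepsilon),\qquad T(c',y')=\big(J(c'),\,L^{-1}y'-H(c')\big).\tag{8}$$

**Step 3 (The background is recovered).** Put $\bar v=(\bar a,\bar y)=T(\hat z)$, $\bar\varphi=J(\varphi(c))$, $u=|\bar a-\bar\varphi|$ and $\Xi=F(\bar v)-F(v)$. Let $\ell=1$ if $s\ge m$, and $\ell=\log(1/\varepsilon)$ otherwise. For every $R$ and a large constant $C$,

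$$\mathbb Eu^2\lesssim\varepsilon,\qquad\mathbb E[\operatorname{hub}(\Xi);W_R]\lesssim\varepsilon,\qquad\mathbb E[\,|\bar v|^2;\,W_R,\,|\bar v|^2>C\ell\,]\lesssim\varepsilon.\tag{9}$$

The first bound follows from (6). The second follows from (7), (8), and (5) with $\chi=\operatorname{hub}(\sqrt\varepsilon\,t)$ and $t=1+|\hat z|^2$, since $e^\chi-1\le\varepsilon t^2e^{t/4}$. For the third, if $s\ge m$, then (G6) gives $|\bar v|^2\lesssim\operatorname{hub}(\Xi)$ on the event. Otherwise apply (5) to $\chi=\frac14|\hat z|^2\mathbf 1\{|\hat z|^2>C'\ell\}$ with $C'$ large.

Let $\omega=\min(1,\operatorname{dist}(F_a(y),F_{\bar\varphi}(\mathbb R^d)))$. Using the point $F_{\bar\varphi}(\bar y)$, we get

$$\omega\lesssim\min(1,|\Xi|)+\min\big(1,u(1+|\bar v|)\big).$$

By (9), $\mathbb E[\omega^2;W_{R+1}]\lesssim\varepsilon\ell$. Lemma B.4 then gives $\mathbb P(|a|\le R,\ |\bar\varphi-a|>1)\lesssim\varepsilon\ell$.

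On $W_{R+1}$, if $|\bar\varphi-a|$, $u$ and $|\Xi|$ are all at most one, then $\bar v$ is bounded, by (G1). So $\omega\lesssim\min(1,|\Xi|)+u$ on $W_{R+1}\cap\{|\bar\varphi-a|\le1\}$. A second use of Lemma B.4 gives

$$\mathbb E[\,|\bar\varphi-a|^2;\ |a|\le R,\ |\bar\varphi-a|\le1\,]\lesssim\varepsilon .$$

Define $\mathcal E_R=W_R\cap\{|\bar\varphi-a|,u,|\Xi|\le1\}$, on which $\bar v$ is bounded. Together with (9), we have shown

$$\mathbb P(W_R\setminus\mathcal E_R)\lesssim\varepsilon\ell,\qquad\mathbb E[|\bar v-v|^2;W_R\setminus\mathcal E_R]\lesssim\varepsilon\ell^2,\qquad\mathbb E[|\bar a-a|^2;\mathcal E_R]\lesssim\varepsilon.\tag{10}$$

**Step 4 (The responsive block is recovered).** By (2),

$$\rho(v):=\inf_{y'\ne y}\frac{|F_a(y')-F_a(y)|}{|y'-y|}=\inf_{r\in\mathbb R,\,|e|=1}|\Psi(a,y,r,e)|.$$

We have $\Psi=\Phi(a,y,e)-rE(e)e$. By (G1), on $W_R$ the infimum is attained with $r$ bounded, so $\rho$ is continuous. On $\mathcal E_R$ we have $\rho(v)|\bar y-y|\le|F_a(\bar y)-F_a(y)|\lesssim|\Xi|+|\bar a-a|$. Hence

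$$\mathbb E[\rho(v)^2|\bar y-y|^2;\mathcal E_R]\lesssim\varepsilon.\tag{11}$$

The set $Z=\Psi^{-1}(0)$ is nonempty exactly when a collision exists. By (G4), it is then a manifold of dimension $m+d-s$. It is invariant under $(y,r)\mapsto(y-te,r+t)$, so this dimension is positive. Thus no collision exists when $s\ge m+d$.

*(a) No collision exists.* Then $\rho$ is bounded below on $W_R$, and $\ell=1$ by (G6). So (10) and (11) give $\mathbb E[|\bar y-y|^2;W_R]\lesssim\varepsilon$.

*(b) A collision exists.* Since zero is a regular value, $\operatorname{dist}(\cdot,Z)\lesssim|\Psi|$ on compact sets. A compact part of $Z$ is covered by $O(\delta^{-(m+d-s)})$ balls of radius $\delta$. Projecting to $v\in\mathbb R^{m+d}$ gives $\mathbb P(W_R,\ \rho\le\delta)\lesssim\delta^s$. Therefore

$$\mathbb E[|\bar y-y|^2;W_R]\lesssim\varepsilon\delta^{-2}+\delta^s+\varepsilon\ell^2 .$$

Taking $\delta=\varepsilon^{1/(s+2)}$ gives $O(\varepsilon^{s/(s+2)})$.

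**Step 5 ($T$ is nearly orthogonal and block diagonal).** By Step 4, the open set $\{\rho>0\}$ has full measure. Let $\chi\ge0$ be Lipschitz with compact support in it. Then (10) and (11) give $\mathbb E\chi(\bar v)\ge\mathbb E\chi(v)-C_\chi\sqrt\varepsilon$. Write $T_*\gamma=\mathcal N(t,\Sigma)$. By the total variation bound,

$$\int\chi\,d\mathcal N(t,\Sigma)\ge\int\chi\,d\gamma-C_\chi\sqrt\varepsilon.\tag{12}$$

We claim that $\kappa:=|t|+\|\Sigma-I\|\lesssim\sqrt\varepsilon$. Otherwise take a sequence of fits with $\kappa/\sqrt\varepsilon\to\infty$. Since $T$ is bounded, $\varepsilon\to0$. By (12), every limit of $\mathcal N(t,\Sigma)$ dominates $\gamma$ and so equals it. Thus $\kappa\to0$.

Pass to a subsequence with $(t,\Sigma-I)/\kappa\to(\dot t,\dot\Sigma)\ne0$. Dividing (12) by $\kappa$ shows that $\dot t^\top v+\frac12(v^\top\dot\Sigma v-\operatorname{tr}\dot\Sigma)$ is nonnegative almost everywhere. Its Gaussian mean is zero, so it vanishes. This contradiction proves the claim.

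Hence $T=T_0+O(\sqrt\varepsilon)$, where $T_0$ is linear with orthonormal rows. The measure $e^{F_k\circ T_0}\gamma$ is Gaussian with mean $T_0^\top(0,\mathbb E_k[y])$, and its covariance is bounded above and below. By (8), the fitted law $e^{\hat F_k}\gamma$ has the same mean up to $O(\sqrt\varepsilon)$. But its invariant block has mean zero. So the linear part $H'$ of $H$ satisfies $H'^\top\mathbb E_k[y]=O(\sqrt\varepsilon)$, and (G5) gives $H'=O(\sqrt\varepsilon)$. It follows that

$$T=\operatorname{diag}(U,Q)+O(\sqrt\varepsilon),\qquad UU^\top=I,\quad Q\in O(d).$$

Replacing $T$ by $\operatorname{diag}(U,Q)$ moves $\bar v$ by $O(\sqrt\varepsilon)$ in $L^2$. Step 4, (8) and (10) now give the upper bounds and items 1 and 2.

By (5), $\mathbb E[|\hat z|^2;|\hat z|>M]\le C\varepsilon+o(1)$ as $M\to\infty$, uniformly over fits. Letting $\varepsilon\to0$ and then $R\to\infty$ therefore gives convergence of the unrestricted error.

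At gap zero, compactness of $O(d)$, (6) and continuity give $h(c,y)=(\varphi(c),Q^\top y)$. Since $h$ is a diffeomorphism, so is $\varphi$.

Finally, for $s\le0$, the upper bound $O(1)$ follows from (5) alone. $\square$

## B.5 PROOF OF THM. 3.1: LOWER BOUNDS

All fits in this section use the true standardized mechanisms and differ only in $h$.

**Step 1 (A family of colliding pairs).** Suppose $s\le0$ or a collision exists, and put $s_+=\max(s,0)$. We construct an $(n-s_+)$-dimensional manifold of pairs $(z,z')$ with equal $c$, equal $F$ and $y\ne y'$, whose two projections are immersions. Inactive coordinates are appended freely.

*(a) The case $s\le0$.* For $e=(1,\dots,1)$, the matrix $E(e)$ generically has rank $K$, as the choice $\Lambda_k=0$ shows. Solve $\Phi(0,w,e)=0$ for $w$. By (2), the points $w\pm re$ collide. For large $r$, both matrices $\nabla F_0(w\pm re)=\nabla F_0(w)\mp rE(e)$ have rank $K$. The submersion theorem, with parameter $a$, gives a local diffeomorphism $(a,y)\mapsto(a,y')$ between neighborhoods of these points that preserves $F$. Take its graph.

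*(b) The case $s\ge1$.* Use the part of $Z$ with $r\ne0$, and set $y'=y+2re$. A kernel vector of $\nabla F_a(y)$ cannot be parallel to $e$, because $\Phi(a,y,e)=rE(e)e\ne0$. By the second part of (G4), the points with such a kernel vector have dimension at most $m+d-2s-1<\dim Z$. The same holds for $y'$ by symmetry.

Choose a point where both Jacobians are injective, and parametrize $Z$ near it by $(a,y,y')$. A tangent vector with $\dot a=\dot y=0$ satisfies $\nabla F_a(y')\dot y'=0$ and so vanishes. The other projection is symmetric.

**Step 2 (Exchanging cubes).** Take a small compact piece of this manifold on which both projections are bi-Lipschitz and have disjoint ranges in $y$. Choose $R$ so that both images lie well inside $W_R$. Apply the normal distribution function to each coordinate, which turns $\gamma$ into Lebesgue measure.

Select $\asymp\delta^{-(n-s_+)}$ pairs such that the cubes of side $\delta$ centered at their members are all disjoint. Exchange the two cubes of each pair by translation. In the original coordinates this defines a $\gamma$-preserving involution $\varsigma$ that fixes $c$. It moves a set of mass $\asymp\delta^{s_+}$ by a distance bounded below, and on that set $|F\circ\varsigma-F|\lesssim\delta$.

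For a $\gamma$-preserving $h$, the $k$-th divergence is $\mathbb E[e^{F_k}(F_k-F_k\circ h)]$. For $h=\varsigma$, symmetrizing turns this into

$$\tfrac12\,\mathbb E\big[(e^{F_k}-e^{F_k\circ\varsigma})(F_k-F_k\circ\varsigma)\big]\lesssim\delta^{s_++2}.$$

The alignment loss is zero. The recovery error is $\gtrsim\delta^{s_+}$: a $Q$ away from $I$ errs by a constant on the unmoved points, and a $Q$ near $I$ errs by a constant on the moved ones.

**Step 3 (Smoothing).** We use the following theorem of Brenier & Gangbo (2003). For $n\ge2$, every Lebesgue-measure-preserving Borel self-map of a cube is an $L^2$ limit of smooth volume-preserving diffeomorphisms that equal the identity near the boundary.

Apply it on a closed cube in $(0,1)^n$ that contains all exchanged cubes, and extend by the identity. This gives $\gamma$-preserving diffeomorphisms that equal the identity outside a fixed compact set and converge to $\varsigma$ in measure. By bounded convergence, their gaps and errors converge to those of $\varsigma$. Taking $\delta$ to be a small multiple of $\varepsilon^{1/(s_++2)}$ gives $\Omega_R(\varepsilon)\gtrsim\varepsilon^{s_+/(s_++2)}$.

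**Step 4 (The collision-free case).** Take $h(c,y)=(c,y+t\xi(z))$, where $\xi\ne0$ is smooth with compact support inside $W_R$. For small $t$ this is a diffeomorphism. The gap is smooth in $t$, nonnegative and zero at $t=0$, so it is $O(t^2)$. Since $\xi$ is not linear on $W_R$, the error is $\gtrsim t^2$. Hence $\Omega_R(\varepsilon)\gtrsim\varepsilon$. $\square$

## B.6 PROOF OF THM. 3.2

Put $r=\min(\Delta+1,d-1)$, so that $K\ge2r$. For $q\ne0$ with support $S$, let $W(q)=\operatorname{span}\{q,A_1q,\dots,A_Kq\}\subseteq\mathbb R^{N[S]}$.

**Step 1 (Generically, $\dim W(q)\le r$ implies $W(q)=\mathbb R^{N[S]}$).** Suppose $W=W(q)$ is a proper subspace of $\mathbb R^{N[S]}$ of dimension $t\le r$. It is determined by $q$ and $t-1$ of the perturbations. Each of the other $K-t+1\ge t+1$ perturbations must satisfy $A_kq\in W$.

By (3), this condition has codimension at least one. It also has codimension at least $|S|-t$. Indeed,

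$$(A_k+I)q=(I-\Lambda_k)^\top\operatorname{diag}\big((I-\Lambda_k)q\big)\,\tau_k .$$

Making exactly $u$ of the coordinates of $(I-\Lambda_k)q$ in $S$ vanish imposes $u$ conditions on distinct rows of $\Lambda_k$. Membership in $W$ then imposes at least $|S|-u-t$ conditions on $\tau_k$.

Let $x=\max(1,|S|-t)$. The total codimension is at least $(t+1)x>x+t-1\ge|S|-1$, while $q$ has $|S|-1$ degrees of freedom up to scale. There are finitely many choices of $S$, $t$ and the spanning perturbations, so the exceptional $\theta$ form a null set.

**Step 2 (Exact sparsity).** Let $\mathcal H$ be an admissible graph. Suppose $Q\in O(d)$, with columns $q_i$, satisfies $q_i^\top A_kq_j=0$ for all $k$ and all distinct $i,j$ that are nonadjacent in $\mathcal H$.

For such $i,j$, the space $W(q_i)$ lies in the span of the columns indexed by the closed $\mathcal H$-neighborhood of $i$. So it has dimension at most $r$ and is orthogonal to $q_j$. By Step 1, the supports of $q_i$ and $q_j$ are disjoint and nonadjacent in $\mathcal M$.

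Since $\det Q\ne0$, we can relabel the columns, and $\mathcal H$ with them, so that every $Q_{ii}\ne0$. Then every non-edge of $\mathcal H$ is a non-edge of $\mathcal M$, and the edge budget gives $\mathcal H=\mathcal M$. Moreover, $Q_{li}\ne0$ implies $N[l]\subseteq N[i]$. Thus $Q$ is block triangular along suitably ordered twin classes. Being orthogonal, it lies in $\mathcal T$.

Conversely, each block of $\mathcal M$ between twin classes is full or empty. So conjugation by $\mathcal T$ preserves the permitted support, and these rotations give admissible fits of gap zero.

**Step 3 (Infinitesimal sparsity).** Let $Y$ be skew-symmetric, and suppose every $A_kY-YA_k$ vanishes on the non-edges of $\mathcal M$. For a non-edge $\{i,j\}$, this reads

$$\sum_{l\in N[i]}A_{k,il}Y_{lj}+\sum_{l\in N[j]}A_{k,jl}Y_{li}=0,\qquad k=1,\dots,K.$$

The entries of $A_k$ that appear are distinct, and there are at most $2r\le K$ of them. By (3) they are linearly independent polynomials in the parameters, so the system generically has full column rank. Hence $Y_{lj}\ne0$ implies $N[l]\subseteq N[j]$. By skew-symmetry, $l$ and $j$ are then twins. So $Y$ is tangent to $\mathcal T$.

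**Step 4 (Conclusion).** By Thm. 3.1(1), every $Q^\top A_kQ$ is $O(\sqrt\varepsilon)$ on the non-edges of the fitted graph. There are finitely many graphs, and $O(d)$ is compact. By Step 2, for small $\varepsilon$ and after relabeling, the fitted graph is $\mathcal M$ and $Q$ is close to $\mathcal T$.

Write $Q=e^YQ_0$, with $Q_0\in\mathcal T$ and $Y$ small and orthogonal to the Lie algebra of $\mathcal T$. Conjugation by $Q_0$ preserves the norm of the entries on non-edges, so Step 3 gives $\|Y\|\lesssim\sqrt\varepsilon$. Replacing $Q$ by $Q_0$ therefore preserves all upper bounds. The fits of App. B.5 use the true mechanisms, so they are admissible and the lower bounds persist. $\square$
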